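# A Short Proof of the Supermodular Formulation of Controlled Islanding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Controlled islanding limits a cascading failure by cutting a network into pieces that evolve separately. Cheng, Niu, Clark, and Poovendran choose the pieces by minimizing a Lyapunov-based objective over the spanning trees of an augmented graph. Their main theorem asserts that this objective is the restriction of a nonincreasing supermodular set function. This paper gives a short proof of that assertion, assuming only that the objective is finite. We keep the objective on the spanning trees and give every other edge set a value determined by its size. Monotonicity and supermodularity are then read from a four-line table. The device is known from the study of submodular valuations, and it needs no rank functions or closure rules. We also show that the original rank-based formula, as printed, can disagree with the objective, and we prove the theorem for that formula after two corrections, whenever it is finite.**

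## I. Introduction

When a disturbance is too large for a network to absorb, an operator may disconnect some edges and give up part of the network to protect the rest. Choosing these edges is a combinatorial problem whose objective depends on the dynamics of the resulting islands.

Cheng, Niu, Clark, and Poovendran [1] score an islanding by the cost of the nodes given up, plus a penalty for violating a Lyapunov inequality at the other nodes. They encode islandings as spanning trees, which are the bases of a graphic matroid. Their main result [1, Theorem 1] states that the score agrees on every basis with an explicit nonincreasing supermodular function.

Their proof builds that function term by term. It expresses island membership through ranks in auxiliary matroids, truncates these expressions, combines them in pairs, and treats each Lyapunov term according to its sign. Four lemmas [1, Lemmas 3–6] prepare the final argument.

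The observation behind this paper is that the form of the objective is irrelevant. All spanning trees have the same number of edges, so the objective prescribes values at only one cardinality. The values at the other cardinalities can be chosen to force both required properties. The contributions are as follows.

- We prove that the islanding objective, whenever it is finite, has an explicit nonnegative, nonincreasing, supermodular extension (Theorem 1). Given an upper bound on the objective, evaluating the extension takes a spanning tree test and at most one evaluation of the objective.
- We obtain the sampled and synchronization versions in [1] from the same argument.
- We show that the particular formula in [1] needs two corrections, and verify the corrected formula whenever it is finite (Proposition 1). It agrees with our extension on every basis, so the two define the same optimization problem.

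Section II discusses related work, and Section III fixes the model and notation. Section IV contains the short proof and does not depend on the later sections. Section V treats the rank-based formula, Section VI gives counterexamples to the printed statements, and Section VII concludes.

## II. Related Work

Submodular methods for islanding were developed in [3]–[5] for criteria such as generator coherency and power flow disruption. The use of graphic matroid ranks to express island membership appears in [5, Lemma 2], which builds on [4]. The Lyapunov objective and the augmented graph used below are due to [1]. Cheng and Clark [2] recently added a reconnection stage, and they also state their result as the existence of a nonincreasing supermodular extension. Their preliminaries retain the rank and truncation tools of [1]. We have not examined the details of their extension proof, and our step-by-step comparison is with [1].

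The idea that a function of cardinality can absorb arbitrary values is not new. Nisan and Segal [6] obtain communication lower bounds from submodular valuations that are linear in the cardinality below the middle layer, constant above it, and free within an interval on it. Lemma 2 below is that construction, up to an affine change and the choice of layer. Iyer and Bilmes [8, Lemmas 3.1 and 3.2] add a concave function of cardinality to reprove the result of Narasimhan and Bilmes [7] that every set function is a difference of submodular functions. Bhaskar and Kumar [9, Theorem 7] show that every function on an antichain has a submodular extension.

Our contribution is to observe that the layered construction replaces the entire rank argument of [1]. We prove it in full and use none of these results.

## III. Preliminaries

This section recalls the model of [1] and the required definitions. We write $\{y\}_+=\max\{y,0\}$ and $A+e=A\cup\{e\}$. The bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

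### A. System and Islanding Model

Let $G=(V,E)$ be an undirected graph with $V=\{1,\ldots,n\}$ and neighbor sets $N(j)$. An *islanding* $I$ is a partition of $V$ into islands, each labeled *retained* or *failed*. These are the labels "stable" and "unstable" of [1]. As in the tree encoding there, they are part of the decision.

Let $I(j)$ be the island containing $j$, and let $Z$ be the union of the failed islands. After islanding, node $j$ obeys

$$\dot x_j=f_j(x_j)+\sum_{l\in N(j)\cap I(j)}f_{jl}(x_j,x_l),$$

where the functions $f_j$ and $f_{jl}$ are measurable. For a continuously differentiable candidate Lyapunov function $W$, put $\Omega_\beta=\{x:W(x)\le\beta\}$ and

$$a_j(x)=\frac{\partial W}{\partial x_j}f_j(x_j),\qquad b_{jl}(x)=\frac{\partial W}{\partial x_j}f_{jl}(x_j,x_l).$$

### B. Background on Supermodularity and Matroids

Let $X$ be finite and $h:2^X\to\mathbb R$. For $e\notin A$, define the *decrement*

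$$\Delta_eh(A)=h(A)-h(A+e).$$

The function $h$ is *nonincreasing* if all decrements are nonnegative. It is *supermodular* if $\Delta_eh(S)\ge\Delta_eh(T)$ whenever $S\subseteq T$ and $e\notin T$. It is *submodular* if $-h$ is supermodular.

The bases of the graphic matroid of a connected graph are its spanning trees. Each has one edge fewer than the graph has vertices.

## IV. Problem Formulation

We state the optimization problem, encode it by spanning trees, and prove the main theorem.

### A. Problem Statement

Given costs $c_j\ge0$ and a weight $\alpha>0$, the problem is to minimize

$$J(I)=\alpha\int\sum_{j\notin Z}\Big\{a_j(x)+\sum_{l\in N(j)\cap I(j)}b_{jl}(x)\Big\}_+\,d\mu(x)+\sum_{j\in Z}c_j \tag{1}$$

over all islandings. When $\mu$ is Lebesgue measure on $\Omega_\beta$, this is problem (5) of [1]. When $\mu$ is the uniform distribution on finitely many points of $\Omega_\beta$, it is the sampled problem. The triangle inequality gives

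$$0\le J(I)\le K_0:=\alpha\int\sum_{j\in V}\Big(|a_j|+\sum_{l\in N(j)}|b_{jl}|\Big)d\mu+\sum_{j\in V}c_j. \tag{2}$$

The constant $K_0$ is always finite in the sampled problem. It is also finite when $\Omega_\beta$ is compact and the dynamics are continuous.

### B. Islanding Framework

Following [1], add two vertices $s$ and $0$, called $s_0$ and $d_0$ there. Join them to each other and to every node of $V$. Let $\overline E$ be the resulting edge set and $\mathcal B$ the family of spanning trees. Every member of $\mathcal B$ has $n+1$ edges.

For $A\in\mathcal B$ and $j\in V$, the *reference* $\pi_A(j)\in V\cup\{0\}$ is the last vertex before $s$ on the path in $A$ from $j$ to $s$. Define the islanding $I_A$ by grouping nodes with equal references and labeling the group with reference $0$ as failed. The objective on bases is

$$F(A)=J(I_A),\qquad A\in\mathcal B.$$

For trees containing the edge $s0$, this is the decoding of [1] with the failed islands merged, which does not change (1). For the other trees, the description in [1] admits more than one reading. The proofs in this section hold for any rule that assigns islandings to those trees.

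The first lemma is the encoding step of [1]. It is needed only to show that optimizing over trees loses nothing.

**Lemma 1:** For every islanding $I$, there is $A\in\mathcal B$ with $F(A)=J(I)$.

*Proof:* Split each island into its connected components in $G$, keeping the labels. This preserves $Z$ and every set $N(j)\cap I(j)$, so it preserves $J$. Take a spanning tree of each component. Attach it by one edge to $s$ if it is retained and to $0$ if it is failed, and add $s0$. The resulting spanning tree decodes to the same retained components and the same $Z$, which determine (1). ∎

The next lemma is the whole supermodularity argument.

**Lemma 2:** Let $\mathcal D$ be a family of $k$-element subsets of a finite set $X$. Let $K\ge0$ and $g:\mathcal D\to[0,K]$. Then

$$h(A)=\begin{cases}g(A),&A\in\mathcal D,\\ 2K\{k-|A|\}_+,&A\notin\mathcal D\end{cases}$$

is nonnegative, nonincreasing, and supermodular on $2^X$.

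*Proof:* The function is nonnegative, and its value on every $k$-element set lies in $[0,K]$. Hence, for $e\notin A$,

$$\Delta_eh(A)=\begin{cases}2K,&|A|\le k-2,\\ 2K-h(A+e)\in[K,2K],&|A|=k-1,\\ h(A)\in[0,K],&|A|=k,\\ 0,&|A|\ge k+1.\end{cases}$$

All entries are nonnegative, so $h$ is nonincreasing. The table also shows that $\Delta_eh(S)\ge\Delta_eh(T)$ whenever $|S|<|T|$ and $e\notin S\cup T$. This includes every pair $S\subsetneq T$ with $e\notin T$, so $h$ is supermodular. ∎

We can now state the main result.

**Theorem 1:** Suppose that $F$ is finite on $\mathcal B$, and let $K$ be any finite upper bound on $F$. For $A\subseteq\overline E$, define

$$H(A)=\begin{cases}F(A),&A\in\mathcal B,\\ 2K\{n+1-|A|\}_+,&A\notin\mathcal B.\end{cases} \tag{3}$$

Then $H$ equals the islanding objective on every basis, and $H$ is nonnegative, nonincreasing, and supermodular on all subsets of $\overline E$. Moreover, $\min_{A\in\mathcal B}H(A)=\min_IJ(I)$, and every minimizing basis decodes to an optimal islanding.

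*Proof:* Apply Lemma 2 with $X=\overline E$, $\mathcal D=\mathcal B$, $k=n+1$, and $g=F$. The last assertion follows from $H(A)=J(I_A)$ on $\mathcal B$ and Lemma 1. ∎

The finiteness hypothesis is necessary for any real-valued extension to exist, so it is implicit in [1]. Since $\mathcal B$ is finite, it also guarantees that a bound $K$ exists.

When $K_0$ is finite, one can take $K=K_0$, so no optimization is needed to construct $H$. Suppose that there are $N$ samples and that the values of $a_j$ and $b_{jl}$ at them are given. Then computing $K_0$, or any one value of $H$, takes $O(N(n+|E|))$ arithmetic operations.

### C. Islanding for Stable Synchronization

In the sampled synchronization problem [1, Eq. (12)], the Lyapunov derivative is a finite sum of terms that the islanding switches on or off. On bases, the objective therefore has the form

$$F_{\rm sync}(A)=\frac{\alpha}{N}\sum_{t=1}^N\Big\{\sum_{p}\gamma_p(x^t)\,\eta_p(A)\Big\}_++\sum_{j\in V}c_j[\pi_A(j)=0],$$

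with real coefficients $\gamma_p(x^t)$ and indicators $\eta_p:\mathcal B\to\{0,1\}$.

**Corollary 1:** The function $F_{\rm sync}$ and each indicator $\eta_p$ have nonnegative, nonincreasing, supermodular extensions to $2^{\overline E}$.

*Proof:* Use Lemma 2 with $K=\frac{\alpha}{N}\sum_{t,p}|\gamma_p(x^t)|+\sum_jc_j$ for the objective, and with $K=1$ for an indicator. ∎

## V. Verification of the Rank-Based Formula

Theorem 1 of [1] is worded for one particular extension, which generally differs from (3) away from the bases. For completeness, this section proves a corrected form of that wording and compares the two extensions. The verification is a repaired and condensed version of the argument in [1].

### A. The Corrected Formula

Let $V_0=V\cup\{0\}$ and $R=\{si:i\in V_0\}$. For a set $S$ of edges on $V_0\cup\{s\}$, with loops allowed, let $\rho(S)$ be the largest size of a forest in $S$. This is a graphic matroid rank function, so it is nondecreasing and submodular [11]. For $i,i'\in V_0$ and $j,l\in V$, define

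$$\begin{aligned}\overline\chi_{ij}(A)=\big\{&2n+3-|A\cap R|-|A\cap(R\setminus\{si\})|\\&-\rho((A\setminus R)+si)-\rho((A\setminus R)+ij)\big\}_+\end{aligned} \tag{4}$$

and $\overline\phi_{ii'jl}=\{\overline\chi_{ij}+\overline\chi_{i'l}-1\}_+$. Suppressing the arguments $x$ and $A$, put

$$\omega_j=\begin{cases}\sum_{i\in V}\overline\chi_{ij},&a_j\ge0,\\ 1-\overline\chi_{0j},&a_j<0,\end{cases}\qquad \psi_{jl}=\begin{cases}\sum_{i\in V}\overline\phi_{iijl},&b_{jl}\ge0,\\ 1-\sum_{i,i'\in V_0,\ i\ne i'}\overline\phi_{ii'jl},&b_{jl}<0.\end{cases}$$

Finally, let $\Psi_j=a_j\omega_j+\sum_{l\in N(j)}b_{jl}\psi_{jl}$ and

$$\overline F(A)=\alpha\int\sum_{j\in V}\{\Psi_j(x,A)\}_+\,d\mu(x)+\sum_{j\in V}c_j\overline\chi_{0j}(A). \tag{5}$$

These are the definitions of [1] with two corrections:

1. The integrand is $\sum_j\{\Psi_j\}_+$, whereas [1] prints $\{\sum_j\Psi_j\}_+$.
2. The set $R$ contains $s0$, whereas [1] omits this edge.

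Section VI shows that neither correction can be dropped.

The function $\overline F$ is real-valued exactly when $K_0<\infty$. Sufficiency holds because $\omega_j$ and $\psi_{jl}$ are bounded. For necessity, (4) gives $\overline\chi_{ij}(\emptyset)\ge2n+1\ge3$, and hence $\overline\phi_{ii'jl}(\emptyset)\ge5$. At the empty set we therefore have $a_j\omega_j\ge2|a_j|$ and $b_{jl}\psi_{jl}\ge2|b_{jl}|$, so

$$\overline F(\emptyset)\ge2K_0. \tag{6}$$

**Proposition 1:** If $K_0<\infty$, then $\overline F$ is nonincreasing and supermodular, and $\overline F=F$ on $\mathcal B$.

*Proof:* Let $\mathcal C$ be the class of nonincreasing supermodular functions. It contains the constants and is closed under nonnegative linear combinations and finite-valued integrals. It is also closed under positive parts: for $h\in\mathcal C$,

$$\Delta_e\{h\}_+(A)=\min\big\{\{h(A)\}_+,\ \Delta_eh(A)\big\},$$

which is nonnegative and nonincreasing in $A$.

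Each of the four terms subtracted in (4) is nondecreasing and submodular in $A$. Thus $\overline\chi_{ij}$ and $\overline\phi_{ii'jl}$ lie in $\mathcal C$. For fixed $x$, both $a_j\omega_j$ and $b_{jl}\psi_{jl}$ are a constant plus a nonnegative combination of these functions. It follows that $\overline F\in\mathcal C$.

Now let $A\in\mathcal B$ and $d=|A\cap R|$. The set $A\setminus R$ is a forest with $n+1-d$ edges in which $s$ is isolated. Write $i\sim j$ if $i$ and $j$ lie in the same component of this forest. The four terms subtracted in (4) equal

$$d,\qquad d-[si\in A],\qquad n+2-d,\qquad n+2-d-[i\sim j].$$

Therefore

$$\overline\chi_{ij}(A)=\big\{[si\in A]+[i\sim j]-1\big\}_+=[\pi_A(j)=i],$$

and $\overline\phi_{ii'jl}(A)=[\pi_A(j)=i]\,[\pi_A(l)=i']$.

If $\pi_A(j)\ne0$, both branches of the definitions give $\omega_j=1$ and $\psi_{jl}=[\pi_A(l)=\pi_A(j)]$. Then $\{\Psi_j\}_+$ is the term of node $j$ in the integrand of (1).

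If $\pi_A(j)=0$, then $\omega_j=0$. Also, $\psi_{jl}=0$ when $b_{jl}\ge0$, and $\psi_{jl}\in\{0,1\}$ when $b_{jl}<0$. Hence $\{\Psi_j\}_+=0$.

The last sum in (5) equals $\sum_{j\in Z}c_j$, so $\overline F(A)=F(A)$. ∎

### B. Local Search

The local search algorithm of [1] evaluates its objective only at bases. It therefore behaves identically with $H$ and with the corrected $\overline F$.

Its analysis invokes the following result of Fisher, Nemhauser, and Wolsey [10]. Let $u$ be nondecreasing and submodular with $u(\emptyset)=0$, and let $A$ be a matroid basis that no single exchange improves. Then $u(A)\ge\frac12u(A')$ for every basis $A'$. Taking $u=h(\emptyset)-h$, where $h$ is either extension, gives

$$F(A)\le\tfrac12F(A')+\tfrac12h(\emptyset). \tag{7}$$

By (2), (3), and (6), both extensions have $h(\emptyset)\ge2\max_{\mathcal B}F$. So in both cases every basis satisfies (7), whether or not it is locally optimal. Replacing $\overline F$ by $H$ thus loses nothing in this bound.

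## VI. Examples

One small system shows why the printed statements need correction. Take $V=\{1,2,3\}$, $E=\{12\}$, scalar states, and

$$f_j=x_j,\qquad f_{12}=-2x_1,\qquad f_{21}=-2x_2,\qquad (c_1,c_2,c_3)=(1,1,0).$$

Let $W=\frac12\|x\|^2$, let $\beta>0$, and let $\mu$ be Lebesgue measure on $\Omega_\beta$. Choose $\alpha$ so that $\alpha\int x_j^2\,d\mu=3$, a value that is the same for all $j$ by symmetry. Nodes 1 and 2 contribute nothing to (1) when they share a retained island. In every other situation, a retained node contributes $3$.

*Position of the positive part.* Let $A_1=\{s0,s1,12,s3\}$, so that $F(A_1)=3$. With either definition of $R$, substitution in (4) gives $\overline\chi_{ij}(A_1)=[\pi_{A_1}(j)=i]$. Hence $(\Psi_1,\Psi_2,\Psi_3)=(-x_1^2,-x_2^2,x_3^2)$. The printed integrand yields

$$\alpha\int\{x_3^2-x_1^2-x_2^2\}_+\,d\mu<3.$$

The equality asserted in [1, Theorem 1] is therefore false for the formula as printed.

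*The edge $s0$.* Let $A_2=\{s0,01,02,03\}$, so that $F(A_2)=2$. If $R$ omits $s0$, then $A_2\cap R=\emptyset$ and both ranks in (4) equal $4$. Every $\overline\chi_{ij}(A_2)$ is then $1$, and $\Psi_3=3x_3^2$. Even with the corrected integrand, (5) is at least $11$.

*Local optimality.* No single exchange improves $A_2$. Replacing $s0$ makes node 3 retained, at cost $3$. Replacing an edge $0j$ either leaves all nodes failed, at cost $2$, or makes $j$ a retained singleton, at cost at least $3$. However, $A_3=\{s0,s1,12,03\}$ has $F(A_3)=0$. A local minimum therefore need not be within any constant factor of the optimum. The inequality $F(A)\ge\frac12F(A')$ printed in [1, Theorem 2] also fails, with $A=A_3$ and $A'=A_2$. The bound that follows from [10] is (7).

## VII. Conclusions

Whenever the islanding objective of [1] is finite, it extends from the spanning trees to a nonnegative, nonincreasing, supermodular function. The proof uses only that the objective is nonnegative and bounded and that all spanning trees have the same size. The same argument covers the sampled and synchronization objectives. The original rank-based formula gives another extension after two corrections, provided it is finite. Since every finite nonnegative objective on bases has such an extension, a useful approximation guarantee for islanding must rely on further properties of the objective.

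## References

[1] S. Cheng, L. Niu, A. Clark, and R. Poovendran, "A submodular energy function approach to controlled islanding with provable stability," in *62nd IEEE Conference on Decision and Control (CDC)*, 2023.

[2] S. Cheng and A. Clark, "Controlled islanding and reconnection with stability guarantees via submodular optimization," arXiv:2609.12335, 2026.

[3] Z. Liu, A. Clark, L. Bushnell, D. S. Kirschen, and R. Poovendran, "Controlled islanding via weak submodularity," *IEEE Transactions on Power Systems*, vol. 34, no. 3, pp. 1858–1868, 2019.

[4] D. Sahabandu, L. Niu, A. Clark, and R. Poovendran, "A submodular optimization approach to stable and minimally disruptive controlled islanding in power systems," in *American Control Conference (ACC)*, 2022, pp. 4587–4594.

[5] L. Niu, D. Sahabandu, A. Clark, and R. Poovendran, "A hybrid submodular optimization approach to controlled islanding with post-disturbance stability guarantees," arXiv:2302.10308, 2023.

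[6] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, vol. 129, pp. 192–224, 2006.

[7] M. Narasimhan and J. Bilmes, "A submodular-supermodular procedure with applications to discriminative structure learning," in *Uncertainty in Artificial Intelligence (UAI)*, 2005.

[8] R. Iyer and J. Bilmes, "Algorithms for approximate minimization of the difference between submodular functions, with applications," in *Uncertainty in Artificial Intelligence (UAI)*, 2012. Extended version: arXiv:1207.0560.

[9] U. Bhaskar and G. Kumar, "Partial function extension with applications to learning and property testing," arXiv:1812.05821, 2018.

[10] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Studies*, vol. 8, pp. 73–87, 1978.

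[11] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
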